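# Stochastic Learning Rates Give Full-Matrix Regret Bounds in Online Linear Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

In this work, one random scalar per step is shown to provide guarantees that are normally obtained with a preconditioning matrix. The setting is online gradient descent with lazy projections onto a compact set, against bounded linear losses that are fixed in advance. The learning rate is a constant step size times i.i.d. bounded nonnegative factors of mean one.

Suppose the factors have a density bounded below on some interval, as uniform factors do. Then every sufficiently large step size, infinity included, gives expected regret $O(\sqrt{rT\log(1+r)})$, where $r$ is the unknown rank of the gradients. The bound depends on neither dimension nor conditioning. The same algorithm satisfies bounds of the forms known for full-matrix AdaGrad and MetaGrad, yet it stores no matrix. At infinite step size the rate is exact, logarithm included, for large $r$ and $T\ge r^5$. In contrast, every prescribed deterministic learning-rate sequence has linear regret on some rank-one problem.

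Without the density assumption, every nonconstant factor gives $O(\sqrt{rT\log T})$. Moreover, no nonnegative weighting chosen independently of the losses brings the worst-case regret of follow-the-leader with $N\le T$ experts below order $\sqrt{NT}$. This answers two questions of Li and Tewari on sampled fictitious play: the first up to a factor $\sqrt{\log T}$, and the second for sampling that ignores the payoffs.

## 1 Introduction

A model trained on a stream of data commits to parameters $\theta_t\in X\subset\mathbb R^d$ before it sees the loss $f_t$ of the next example. Its performance is measured by the regret

$$R_T=\sum_{t=1}^T f_t(\theta_t)-\min_{\theta\in X}\sum_{t=1}^T f_t(\theta). \tag{1}$$

The basic case, and the subject of this work, is that of linear losses $f_t(\theta)=\langle g_t,\theta\rangle$. The simplest method for it is online gradient descent (OGD), introduced in Zinkevich (2003). It is used here in its lazy form

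$$\theta_{t+1}=\Pi_X\Big(\theta_1-\sum_{s\le t}a_sg_s\Big), \tag{2}$$

where $\Pi_X$ returns a nearest point of $X$ and $a_s$ is the learning rate.

One learning rate does not suit all directions. If $X$ is long and thin, a rate large enough to travel along it makes the iterates oscillate across it. The usual remedy is a matrix built from past gradients, as in full-matrix AdaGrad (Duchi et al., 2011), MetaGrad (van Erven and Koolen, 2016) and Online Lazy Newton (Koren and Livni, 2017). Such a matrix takes quadratic memory, which has motivated cheaper substitutes, e.g., in Cutkosky and Sarlós (2019).

Mamalis et al. (2021) proposed a different modification. They multiply the step size by a random stochastic factor (SF), with or without memory of earlier factors, and they report gains in experiments. Their regret bounds, stated for OGD with a projection after every step, have the same order as the deterministic ones. This leaves open whether SFs bring a provable gain in online learning.

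This work shows that for (2) they do. Let $a_t=\eta u_t$, where $\eta$ is the step size and $u_t$ is the SF. Then (2) becomes

$$p_t=p_{t-1}+u_tg_t,\qquad \theta_{t+1}\in\arg\min_{\theta\in X}\{\langle p_t,\theta\rangle+h(\theta)\},\qquad h(\theta)=\frac{\|\theta-\theta_1\|^2}{2\eta}, \tag{3}$$

with $p_0=0$. The value $\eta=\infty$ is allowed and means $h=0$, which is follow-the-leader on randomly weighted losses.

> **Algorithm 1: Lazy OGD with a stochastic learning rate**
>
> **Require:** $\theta_1\in X$, step size $\eta\in(0,\infty]$, law of the SF. Set $p\gets0$.
>
> **For** $t=1,2,\dots$: play $\theta_t$, observe $g_t$, draw $u_t$, set $p\gets p+u_tg_t$, and compute $\theta_{t+1}$ from (3).

A step costs $O(d)$ operations and one projection or linear minimization. The noise in $p_t$ has covariance proportional to $\sum_{s\le t}g_sg_s^\top$, which is the matrix that full-matrix methods store. It turns out that a single sample with this covariance is enough to stabilize the iterates at every step size.

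The closest earlier work is Li and Tewari (2018). Their sampled fictitious play corresponds to $\eta=\infty$, $N$ experts and fair $\{0,2\}$-valued SFs. They prove regret $O(N^2\sqrt{T\log\log T})$. They ask for the best bound for this scheme, and whether another sampling scheme attains the optimal $O(\sqrt{T\log N})$. Theorems 4 and 6 place the first answer between $\sqrt{NT}$ and $\sqrt{NT\log T}$. Theorem 4 also rules out every scheme that ignores the payoffs.

A second point of comparison is the problem of experts whose losses have unknown rank $r$. Hazan et al. (2016) proved the bounds $O(r\sqrt T)$ and $\Omega(\sqrt{rT})$. Koren and Livni (2017) matched the lower bound up to a logarithmic factor that grows with $T$, using a full matrix. Theorem 1 makes this factor $\sqrt{\log(1+r)}$ and uses no matrix.

Algorithm 1 is a perturbed-leader method (Kalai and Vempala, 2005), and its analysis adopts the smoothing viewpoint of Abernethy et al. (2014). The perturbations of Devroye et al. (2013) and van Erven et al. (2014) draw fresh noise for every expert, whereas here one scalar multiplies the whole gradient. Random multipliers on sample losses also appear in smoothed online learning (Block et al., 2022). A link between dropout and AdaGrad was noted in Wager et al. (2013). For the benefits of random step sizes in offline smooth optimization, see Altschuler and Parrilo (2024) and He and Zhang (2026).

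Section 2 states the assumptions and proves the regret bounds. Section 3 proves the lower bounds. Section 4 discusses the choice of SF and the scope of the results, and Section 5 concludes. The Appendix treats SFs without a density.

## 2 Online Learning Setting

The following assumptions are used. Firstly, $X$ is compact with diameter $D$, and it need not be convex. The gradients $g_1,\dots,g_T$ are fixed before the SFs are drawn, and

$$|f_t(\theta)|\le M\quad\text{for all }\theta\in X\text{ and all }t. \tag{4}$$

Write $G=\sum_{t\le T}g_tg_t^\top$ and $r=\operatorname{rank}G\ge1$. Secondly,

$$u_1,u_2,\dots\text{ are i.i.d. and nonconstant},\qquad 0\le u_t\le c,\qquad \mathbb E[u_t]=1. \tag{5}$$

Thirdly, there are $\alpha,\sigma>0$ and $u^\circ$ such that, for every Borel set $A$,

$$\mathbb P(u_t\in A)\ge\frac{\alpha}{\sigma}\,\operatorname{Leb}\big(A\cap[u^\circ-\sigma,u^\circ+\sigma]\big). \tag{6}$$

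The uniform law on $[1-\sigma,1+\sigma]$, $0<\sigma\le 1$, satisfies (6) with $\alpha=1/2$. In the upper bounds, ties in (3) may be broken in any way that does not use future SFs.

**Theorem 1.** *Assume (4)–(6). There is a constant $C$, depending only on $c,\alpha,\sigma$, such that for every $\eta\in(0,\infty]$ the quantity $\mathbb E[R_T]-D^2/(2\eta)$ is at most each of*

$$CM\sqrt{rT\log(1+r)}, \tag{7}$$

$$C\sqrt{r\,\mathcal V\log(1+T)}+CMr\log(1+T),\qquad \mathcal V=\sum_{t\le T}\operatorname{Var}f_t(\theta_t), \tag{8}$$

$$C\inf_{P\text{ invertible}}\operatorname{diam}(P^{-\top}X)\,\operatorname{tr}\big((PGP^\top)^{1/2}\big). \tag{9}$$

The deterministic-learning-rate bound on a convex set is $D^2/(2\eta)+\frac\eta2\sum_t\|g_t\|^2$. Theorem 1 replaces its second term by one that does not grow with $\eta$, so the first term can be made to vanish.

For every comparator $\theta^*$ one has $\mathcal V\le\sum_t\mathbb E\langle g_t,\theta_t-\theta^*\rangle^2$. Hence (8) has the form of the MetaGrad bound, with the rank in place of the dimension. The bound (9) is that of full-matrix AdaGrad, in the best linear coordinates in hindsight.

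Step 3 of the proof uses the score-function argument behind Fisher information inequalities (Stam, 1959). Step 4 uses potentials of the kind familiar from Duchi et al. (2011).

*Proof.* Let $m(p)=\min_{\theta\in X}\{\langle p,\theta\rangle+h(\theta)\}$, and let $\theta(p)$ be a Borel choice of minimizer. The function $m$ is concave, and every minimizer $\theta$ at $p$ satisfies

$$m(p')\le m(p)+\langle p'-p,\theta\rangle\quad\text{for all }p'. \tag{10}$$

Adding two such inequalities gives a monotonicity property. If $\tau<\tau'$, and $\theta,\theta'$ are minimizers at $p+\tau g$ and $p+\tau'g$, then $\langle g,\theta\rangle\ge\langle g,\theta'\rangle$.

*Step 1: reduction to stability.* Define

$$B_t=m(p_{t-1})+u_tf_t(\theta_t)-m(p_t),$$

which is nonnegative by (10). Since $m(0)=0$ and $u_t$ is independent of $\theta_t$,

$$\mathbb E\sum_tf_t(\theta_t)=\sum_t\mathbb E[B_t]+\mathbb E[m(p_T)]. \tag{11}$$

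Evaluating the objective in $m(p_T)$ at the best fixed point gives

$$\mathbb E[R_T]\le\frac{D^2}{2\eta}+\sum_t\mathbb E[B_t]. \tag{12}$$

Moreover, (10) gives $f_t(\theta_t)\le m(p_{t-1})-m(p_{t-1}-g_t)$, so

$$B_t\le\bar B_t:=u_t\big[m(p_{t-1})-m(p_{t-1}-g_t)\big]+m(p_{t-1})-m(p_t). \tag{13}$$

It will be shown that $\sum_t\mathbb E[\bar B_t]$ is bounded by each of (7)–(9). From here on, $h$ may be any continuous function on $X$.

*Step 2: the smooth part of the SFs.* Let $q(w)=\sigma^{-1}\cos^2(\pi w/(2\sigma))$ on $[-\sigma,\sigma]$, and $q=0$ elsewhere. This is a $C^1$ density with

$$\int q'=0,\qquad \int (q')^2/q=\pi^2/\sigma^2 .$$

Since $q\le1/\sigma$, assumption (6) allows the SFs to be realized as follows. Take independent variables $\chi_s\sim\mathrm{Bernoulli}(\alpha)$, $w_s\sim q$ and $u'_s$, the last with a suitable law. Set $u_s=u^\circ+w_s$ if $\chi_s=1$, and $u_s=u_s'$ otherwise.

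Fix $t$ and write $g=g_t$. Let $\mathbb E'$ and $\operatorname{sd}'$ denote the mean and standard deviation given $(\chi_s,u'_s)_{s<t}$. Put

$$I=\{s<t:\chi_s=1\}\cup\{t\},\qquad V=\sum_{s\in I}g_sg_s^\top .$$

Let $\omega_s=w_s$ for $s<t$, and let $\omega_t\sim q$ be a new independent variable. Define

$$Y(\tau)=f_t\big(\theta(p_{t-1}+(\tau+\omega_t)g)\big),\qquad \Delta=Y(-2c)-Y(2c),\qquad \delta_t=\mathbb E'[\Delta].$$

The function $Y$ is nonincreasing, so $0\le\Delta\le2M$.

Since $c>1$ and $\sigma\le c/2$, one has $-2c+\omega_t<-1$ and $2c+\omega_t>c$. Thus (10) and monotonicity give

$$\bar B_t\le u_t\big[f_t(\theta(p_{t-1}-g))-f_t(\theta(p_t))\big]\le u_t\Delta .$$

As $u_t$ is independent of $\Delta$, it follows that $\mathbb E[\bar B_t]\le\mathbb E[\delta_t]$.

For $|\tau|\le2c$, both $Y(\tau)$ and $f_t(\theta_t)$ lie in $[Y(2c),Y(-2c)]$. Also $\mathbb E'[\Delta^2]\le2M\delta_t$. With $\nu_t=\operatorname{sd}'f_t(\theta_t)$, this yields

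$$\operatorname{sd}'Y(\tau)\le\min\big\{M,\ \nu_t+\sqrt{2M\delta_t}\big\}. \tag{14}$$

*Step 3: curvature after smoothing.* All matrices in this step act on the range $S$ of $V$, which contains $g$. Under the conditioning, $p_{t-1}+\omega_tg=z+\sum_{s\in I}\omega_sg_s$ for a fixed $z$. For $y\in S$, let

$$\bar m(y)=\mathbb E'\,m\Big(z+y+\sum_{s\in I}\omega_sg_s\Big),\qquad \bar\theta(y)=\mathbb E'\,\theta\Big(z+y+\sum_{s\in I}\omega_sg_s\Big).$$

Every $y\in S$ can be written as $\sum_{s\in I}b_sg_s$ with $b_s=g_s^\top V^{-1}y$, and then $\sum_sb_s^2=y^\top V^{-1}y$. A shift by $y$ therefore amounts to replacing the density $\prod_sq(\omega_s)$ by $\prod_sq(\omega_s-b_s)$. As $\theta(\cdot)$ is bounded, $\bar\theta$ is $C^1$.

The projection of $\bar\theta(y)$ onto $S$ is a supergradient of the concave function $\bar m$ at $y$. Hence $\bar m$ is $C^2$. Fix $\tau$, and let $H=-\nabla^2\bar m(\tau g)$. Then $H$ is symmetric, $H\succeq0$, and

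$$-\frac{d}{d\tau}\mathbb E'[Y(\tau)]=g^\top Hg.$$

Write $\vartheta=\theta(p_{t-1}+(\tau+\omega_t)g)$. Differentiating the density gives, for $y,y'\in S$,

$$y'^\top Hy=\mathbb E'\Big[\langle y',\vartheta\rangle\sum_{s\in I}b_s\frac{q'(\omega_s)}{q(\omega_s)}\Big].$$

The sum has mean zero and variance $(\pi/\sigma)^2y^\top V^{-1}y$. By the Cauchy–Schwarz inequality,

$$|y'^\top Hy|\le\frac\pi\sigma\,\operatorname{sd}'\langle y',\vartheta\rangle\,\sqrt{y^\top V^{-1}y}. \tag{15}$$

Since $\operatorname{sd}'\langle y',\vartheta\rangle\le D\|y'\|$, this implies $\|HV^{1/2}\|\le\pi D/\sigma$. The symmetric matrix $V^{1/4}HV^{1/4}$ is similar to $HV^{1/2}$, so its eigenvalues obey the same bound. Therefore

$$H\preceq\frac{\pi D}{\sigma}V^{-1/2}. \tag{16}$$

The bound (15) will be used on the large eigenvalues of $V$, and (16) on the small ones. This split is what keeps $\log T$ out of (7). Fix $\lambda>0$ and write $g=y+e$, where

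$$y=V(V+\lambda I)^{-1}g,\qquad e=\lambda(V+\lambda I)^{-1}g.$$

Because $H\succeq0$, one has $e^\top Hg\le\frac12e^\top He+\frac12g^\top Hg$. Hence $g^\top Hg\le2g^\top Hy+e^\top He$. Define

$$\psi(x)=\int_0^x\frac{\lambda^2\,d\xi}{\sqrt\xi\,(\xi+\lambda)^2},\qquad \ell_t=g^\top(V+\lambda I)^{-1}g,\qquad n_t=g^\top\psi'(V)g.$$

Then $y^\top V^{-1}y\le\ell_t$ and $e^\top V^{-1/2}e=n_t$. From (15) and (16),

$$g^\top Hg\le\frac\pi\sigma\Big(2\operatorname{sd}'Y(\tau)\sqrt{\ell_t}+Dn_t\Big).$$

Integrate over $|\tau|\le2c$, and let $\kappa=4\pi c/\sigma$. The two bounds in (14) give, respectively,

$$\delta_t\le2\kappa M\sqrt{\ell_t}+\kappa Dn_t,\qquad \delta_t\le4\kappa\nu_t\sqrt{\ell_t}+8\kappa^2M\ell_t+2\kappa Dn_t. \tag{17}$$

For the second, the term $2\kappa\sqrt{2M\ell_t\delta_t}$ was bounded by $\delta_t/2+4\kappa^2M\ell_t$.

*Step 4: summation.* Let $\phi$ be concave and continuous on $[0,\infty)$ and differentiable on $(0,\infty)$, with $\phi(0)=0$. For $A\succeq0$ and $A^+=A+gg^\top$,

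$$g^\top\phi'(A^+)g\le\operatorname{tr}\phi(A^+)-\operatorname{tr}\phi(A), \tag{18}$$

where $\phi'(A^+)$ acts on the range of $A^+$. Indeed, let $e_i$ be orthonormal eigenvectors spanning this range, with eigenvalues $\mu_i$. Jensen's inequality gives $\operatorname{tr}\phi(A)\le\sum_i\phi(\mu_i-\langle e_i,g\rangle^2)$, and the tangent bound at each $\mu_i$ then gives (18).

Let $V_t=\sum_{s\le t}\chi_sg_sg_s^\top\preceq G$. When $\chi_t=1$, the matrix $V$ of Step 2 equals $V_t$. Applying (18) to the increasing concave functions $\log(1+x/\lambda)$ and $\psi$, and telescoping, gives

$$\sum_t\chi_t\ell_t\le L:=\log\det(I+G/\lambda),\qquad \sum_t\chi_tn_t\le\Psi:=\operatorname{tr}\psi(G).$$

The variable $\chi_t$ is independent of $(\ell_t,n_t)$. Thus $\sum_t\mathbb E[\ell_t]\le L/\alpha$ and $\sum_t\mathbb E[n_t]\le\Psi/\alpha$. The law of total variance gives $\sum_t\mathbb E[\nu_t^2]\le\mathcal V$. Summing (17) and using the Cauchy–Schwarz inequality,

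$$\sum_t\mathbb E[\bar B_t]\le2\kappa M\sqrt{TL/\alpha}+\kappa D\Psi/\alpha, \tag{19}$$

$$\sum_t\mathbb E[\bar B_t]\le4\kappa\sqrt{\mathcal VL/\alpha}+8\kappa^2ML/\alpha+2\kappa D\Psi/\alpha. \tag{20}$$

Note that $\psi(x)\le2\sqrt{\min\{x,\lambda\}}$, because $\psi'(x)\le x^{-1/2}$ and $\psi(\infty)=\frac\pi2\sqrt\lambda$.

*Step 5: choice of coordinates.* The substitution $g_t\mapsto Pg_t$, $\theta\mapsto P^{-\top}\theta$, with $h$ carried along, changes none of $\bar B_t$, $M$ and $\mathcal V$. So (19) and (20) hold in all linear coordinates. Letting $\lambda\to\infty$ in (19) proves (9).

Next, let $P$ equal $G^{-1/2}$ on the range of $G$, and a large multiple of the identity on its kernel. Then $PGP^\top$ is an orthogonal projection of rank $r$. For $\theta,\theta'\in X$,

$$\|G^{1/2}(\theta-\theta')\|^2=\sum_t\big(f_t(\theta)-f_t(\theta')\big)^2\le4M^2T,$$

so the new diameter is at most $3M\sqrt T$. (If $M=0$, the regret is zero.) In these coordinates,

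$$L=r\log(1+1/\lambda),\qquad D\Psi\le6Mr\sqrt{\lambda T}.$$

Taking $\lambda=1/r$ in (19) proves (7). Taking $\lambda=1/T$ in (20) proves (8). ∎

On many standard sets the guarantee is stronger. A convex set $X$ is a centered *zonoid* if $\max_{\theta\in X}\langle p,\theta\rangle=\int|\langle p,v\rangle|\,\mu(dv)$ for a finite measure $\mu$ on the unit sphere. Examples are the $\ell_k$ balls with $2\le k\le\infty$, their linear images, and sums of such sets.

**Theorem 2.** *Assume (5) and (6). Let $X$ be a centered zonoid, let $\eta=\infty$, and let the gradients be fixed in advance. With independent uniform signs $\varepsilon_t$,*

$$\mathbb E[R_T]\le C\,\mathbb E\max_{\theta\in X}\sum_t\varepsilon_t\langle g_t,\theta\rangle, \tag{21}$$

*where $C$ depends only on $c,\alpha,\sigma$.*

The expectation on the right equals the expected regret of every algorithm on the losses $\varepsilon_tg_t$. Thus no bound that is invariant under sign changes of the gradients improves on (21) by more than a constant. Foster et al. (2017) obtain bounds of this type with potentials tailored to the norm.

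For the box $\prod_i[-D_i,D_i]$, (21) gives the diagonal AdaGrad bound $C\sum_iD_i(\sum_tg_{t,i}^2)^{1/2}$. For the Euclidean unit ball it gives $C(\sum_t\|g_t\|^2)^{1/2}$.

*Proof.* Here $m(p)=-\int|\langle p,v\rangle|\,\mu(dv)$, and (13) is linear in $m$. Hence $\bar B_t=\int\bar B_t^v\,\mu(dv)$, where $\bar B_t^v$ belongs to the problem on $[-1,1]$ with gradients $\langle g_t,v\rangle$. By (19) with $\lambda\to\infty$, and then Khintchine's inequality,

$$\sum_t\mathbb E[\bar B^v_t]\le\frac{4\kappa}{\alpha}\Big(\sum_t\langle g_t,v\rangle^2\Big)^{1/2}\le\frac{4\sqrt2\,\kappa}{\alpha}\,\mathbb E\Big|\sum_t\varepsilon_t\langle g_t,v\rangle\Big|.$$

Integrating against $\mu$ and using (12) proves the theorem. ∎

In summary, at $\eta=\infty$ one algorithm meets all of these bounds without being given $T$, $r$, $M$ or a choice of coordinates.

## 3 Lower Bounds in the Online Learning Setting

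This section shows that the logarithm in (7) is necessary, that memory can gain little, and that the stochasticity cannot be dropped.

**Theorem 3.** *Assume (5), let $\eta=\infty$, and let ties be broken by a fixed function of $p_t$. There is a constant $C$, depending only on the law of the SFs, with the following property. For all $r\ge C$ and $T\ge r^5$, there are a polytope and losses with $M=1$ and rank at most $r$ for which*

$$\mathbb E[R_T]\ge\frac1C\sqrt{rT\log r}.$$

Under (6), the worst-case regret in this range is therefore $\Theta(\sqrt{rT\log r})$. The construction reuses the same space at about $\log r$ scales, in the spirit of the detecting matrices of coin weighing (Lindström, 1965). The noise left by one scale is too weak to stabilize the next.

*Proof.* Let $b=16^J$ be the largest power of $16$ with $b+2\le r$. For each level $j=0,\dots,J$, split the coordinates of $\mathbb R^b$ into blocks of size $16^j$, and place the rows of a Hadamard matrix on each block. Level $j$ then consists of $b$ orthogonal vectors with entries in $\{0,\pm1\}$ and squared norm $16^j$.

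List all these vectors by increasing level as $v_1,\dots,v_K$. The number $K=b(J+1)$ is of order $r\log r$, and $K\le r\log r$ for large $r$. Put $x_k=v_k/\|v_k\|^2$. Then $\|x_k\|_1=1$, so $|\langle v_l,x_k\rangle|\le1$ for all $l$. If $v_k$ has level $j$, then

$$\langle v_k,x_k\rangle=1,\qquad \sum_{l<k}\langle v_l,x_k\rangle^2=\sum_{i<j}16^{i-j}\le\frac1{15}. \tag{22}$$

Let $X\subset\mathbb R^{b+2}$ be the convex hull of the $2K$ points $\theta^{k,\pm}=(\pm x_k,\,k/K,\,k^2/K^2)$. Set $A=\lfloor T/(6K^2)\rfloor$ and $n=2\lfloor T/(4K)\rfloor$. The first $AK^2$ gradients equal $(0,0,1)$. Then, for $k=1,\dots,K$:

- there are $2AK$ gradients equal to $(0,-1,0)$;
- these are followed by *phase $k$*, consisting of $n$ gradients that alternate between $(v_k,0,0)$ and $(-v_k,0,0)$.

This uses at most $T$ rounds. The remaining gradients are zero.

Throughout phase $k$, endpoints included, $\langle\mathbb E p_t,\theta^{l,\pm}\rangle$ is within $1$ of $A(l-k)^2-Ak^2$. Let $\mathcal E$ be the event that $|\langle p_t-\mathbb Ep_t,\theta^{l,\pm}\rangle|\le A/4$ for all $t$ and all $2K$ points. Hoeffding's inequality gives

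$$\mathbb P(\mathcal E^c)\le4KT\exp\Big(-\frac{A^2}{8c^2T}\Big)\le\frac1{cT}$$

for large $r$, since $K\le T^{1/5}\log T$. On $\mathcal E$, the minimum defining $m(p_t)$ is attained at one of $\theta^{k,\pm}$ throughout phase $k$.

Let $Z_l$ be the alternating sum of the SFs in phase $l$. These variables are independent and centered, with variance $ns^2$, where $s^2=\operatorname{Var}u_1$. Put $y_k=\sum_{l<k}\langle v_l,x_k\rangle Z_l$. On $\mathcal E$, the decrease of $m(p_t)$ over phase $k$ equals $|y_k+Z_k|-|y_k|$. Both of these quantities are always at most $cn$ in absolute value.

By the monotonicity after (10), each consecutive pair of gradients $(v_k,0,0)$, $(-v_k,0,0)$ gives the algorithm a nonnegative total loss. Summing the definition of $B_t$ over the phase therefore gives

$$\sum_{t\in\text{phase }k}\mathbb E[B_t]\ge\mathbb E|y_k+Z_k|-\mathbb E|y_k|-2cn\,\mathbb P(\mathcal E^c).$$

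By Jensen's inequality and the central limit theorem, $\mathbb E|y_k+Z_k|\ge\mathbb E|Z_k|\ge s\sqrt n/2$ for large $n$. By (22), $\mathbb E|y_k|\le s\sqrt{n/15}$. Since $B_t\ge0$ in all rounds and $T/(4K)\le n\le T/(2K)$,

$$\sum_t\mathbb E[B_t]\ge\frac{Ks\sqrt n}{5}-1\ge\frac{s\sqrt{KT}}{10}-1.$$

Finally, the maximal inequality for $2K$ sub-Gaussian variables gives $\mathbb E[m(p_T)]\ge m(\mathbb Ep_T)-c\sqrt{T\log(2K)}$. The value $m(\mathbb Ep_T)$ is the loss of the best fixed point. From (11),

$$\mathbb E[R_T]\ge\frac{s\sqrt{KT}}{10}-1-c\sqrt{T\log(2K)},$$

which is at least $s\sqrt{KT}/20$ for large $r$. ∎

The next theorem allows arbitrary dependence among the weights.

**Theorem 4.** *Let $N$ be a positive multiple of $4$, and let $T\ge N$. Suppose that in round $t$ a learner picks, uniformly at random, one of the experts $i\le N$ that minimize $\sum_{s<t}u_{t,s}f_s(i)$. Let the weights $u_{t,s}\ge0$ have any joint law that does not depend on the losses. Then some fixed losses in $[-1,1]$ give $\mathbb E[R_T]\ge\sqrt{NT}/10$.*

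This covers products of past SFs, resetting schemes, and sampling with or without replacement. The losses have rank at most $N$. Thus, at infinite step size, memory can improve the worst case (7) by at most a factor of order $\sqrt{\log r}$. A related polynomial barrier, on the running time of learners with an optimization oracle, is due to Hazan and Koren (2016).

*Proof.* Let $K=N/4$. Form $K$ epochs of $n=\lfloor T/K\rfloor$ rounds, followed by zero losses. Draw independent uniform signs $\xi_t$. Let $W_j\in\{\pm1\}$ be minus the sign of their sum over epoch $j$, with $W_j=1$ if the sum is zero.

The experts are the triples $(k,\beta,\beta')$ with $k\le K$ and $\beta,\beta'\in\{\pm1\}$. In epoch $j$, such an expert predicts $\beta'W_j$ if $j<k$, $\beta'\beta$ if $j=k$, and $0$ if $j>k$. Its loss in round $t$ is $\xi_t$ times its prediction, plus $\delta k$ for a small $\delta>0$.

Consider a round $t$ of epoch $j$, and condition on the weights. There are two cases.

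- If all $u_{t,s}$ vanish, the choice is uniform over all experts. Their predictions average to zero by symmetry in $\beta'$.
- Otherwise, an expert $(k,\beta,\beta')$ with $k>j$ has a strictly larger weighted loss than $(j,W_j,\beta')$, so it is not chosen. For experts with $k\le j$, the past losses and current predictions depend only on $\xi_1,\dots,\xi_{t-1}$. Hence the chosen prediction is independent of $\xi_t$.

In both cases the learner's expected loss is nonnegative. By Khintchine's inequality, the expert $(K,W_K,1)$ has expected total loss at most

$$-K\sqrt{n/2}+\delta KT\le-\tfrac14\sqrt{NT}+\delta KT .$$

Halve all losses, take $\delta$ small, and fix a worst realization of the signs. ∎

**Theorem 5.** *Let $X=[-1,1]\times[-T,T]$ and $\theta_1=0$. For every prescribed deterministic sequence $a_t\ge0$, there are losses with $M=1$ and $r=1$ on which (2) has $R_T\ge T/4-1$. The same holds for the update $\theta_{t+1}=\Pi_X(\theta_t-a_tg_t)$.*

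The sequence may be tuned to $X$ and $T$. On the same problems, Theorem 1 with $\eta=\infty$ gives $O(\sqrt T)$.

*Proof.* Let $S=\{t\le T:a_t\ge1\}$.

If $|S|\ge T/2$, take $g_t=(\operatorname{sign}\theta_{t,1},0)$, with $\operatorname{sign}0=1$. The algorithm is deterministic, so this sequence can be fixed in advance. The loss in round $t$ is $|\theta_{t,1}|$. Under either update, $|\theta_{t,1}|+|\theta_{t+1,1}|\ge1$ for $t\in S$. So the total loss is at least $(|S|-1)/2$, while the origin has loss zero.

If $|S|<T/2$, take $g_t=0$ on $S$ and $g_t=(0,-1/T)$ off $S$. Then $\theta_{t,2}\le1$ for all $t$, so the total loss is at least $-1$. The point $(0,T)$ has loss at most $-T/2$. ∎

In summary, the step from deterministic to stochastic learning rates changes the worst-case regret from linear to square-root order. The further step to SFs with memory changes it, at infinite step size, by at most a logarithmic factor.

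## 4 Discussion on the Stochasticity Factor

For uniform SFs on $[1-\sigma,1+\sigma]$, inequality (19) shows that the constants in (7), (9) and (21) are $O(1/\sigma)$. A modest range such as $[0.8,1.2]$ thus gives the same rates as any wider one. For (7), any step size $\eta\ge D^2/(M\sqrt T)$ suffices.

The following restrictions cannot simply be dropped.

- *The projection is lazy.* Suppose instead that one projects onto $[-1,1]$ after each step, with $\eta(1-\sigma)\ge2$. Then alternating gradients $\pm1$ cause a unit loss in every round after the first.
- *The gradients do not react to the SFs.* An adaptive opponent can force linear regret when the SFs are drawn only once (Li and Tewari, 2018, Theorem 4.5 of the arXiv version). In particular, Theorem 1 does not cover gradients of nonlinear losses evaluated at $\theta_t$.

Nonlinear losses are nonetheless covered in two ways.

Firstly, let the $f_t$ be continuous functions on a compact space, fixed in advance, bounded by $M$, and spanning a space of dimension $r$. A basis of that space maps the parameters onto a compact subset of $\mathbb R^r$, on which the losses are linear. Hence minimizing $\sum_{s<t}u_sf_s$ in each round satisfies (7) and (8). This requires one weighted empirical loss minimization per round, with no convexity and no knowledge of the basis.

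Secondly, let $X$ and the $f_t$ be convex. Play the mean $\mathbb E[\theta_t]$, and feed Algorithm 1 a subgradient $g_t$ at that point. The $g_t$ are then deterministic, and the regret is at most the expected regret of the linear problem. So Theorem 1 applies, with $M$ bounding $|\langle g_t,\theta\rangle|$. Computing the mean, however, gives up the $O(d)$ cost.

## 5 Conclusion and Future Work

For linear losses fixed in advance, this work showed that multiplying the learning rate of lazy OGD by a uniform random factor removes the upper limit on the step size. The resulting regret bounds are invariant under linear changes of coordinates, and no matrix is stored. At infinite step size, the worst-case rate was determined to be $\sqrt{rT\log r}$ for large $r$ and $T\ge r^5$.

Two gaps remain. For SFs without a density, the upper bound has $\log T$ where the lower bound has $\log r$. For SFs with memory, the best possible rate is only located between $\sqrt{rT}$ and $\sqrt{rT\log r}$. Extending the guarantees to general convex losses at $O(d)$ cost is a further direction.

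## A Appendix

### A.1 Online Learning Setting for Stochastic Factors without a Density

Assumption (6) is now dropped. Let $\tilde u$ be an independent copy of $u_1$, and put $\gamma=\frac12\mathbb E|u_1-\tilde u|>0$.

**Theorem 6.** *Assume (4) and (5). For every $\eta\in(0,\infty]$,*

$$\mathbb E[R_T]\le\frac{D^2}{2\eta}+\frac M\gamma\Big(c\sqrt{rT\log(1+c^2T^4)}+2\Big).$$

For Bernoulli sampling, $c=2$, $\gamma=1/2$ and $r\le N$, so the bound is $O(\sqrt{NT\log T})$. Against fixed losses, redrawing the sample in every round does not change the expected regret. Compared with Li and Tewari (2018), the factor $N^2$ becomes $\sqrt N$, which is optimal by Theorem 4, while $\log\log T$ becomes $\log T$. The use of Pinsker's inequality with a total information budget follows Russo and Van Roy (2016).

*Proof.* By (12), it suffices to bound $\sum_t\mathbb E[B_t]$. Fix $t$, write $g=g_t$, and for $a\in[0,c]$ define

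$$W_a(p)=m(p-ag)-m(p),\qquad k_t(p,a)=\mathbb E_{\tilde u}\big[\operatorname{sgn}(a-\tilde u)\,W_{\max\{a,\tilde u\}}(p)\big],$$

with $\operatorname{sgn}0=0$. Then $|k_t|\le cM$. By antisymmetry, $\mathbb E[k_t(p,u_t)]=0$ for every fixed $p$.

Firstly, $k_t$ controls the stability term. Condition on $p=p_{t-1}$ and $\theta_t$, and let

$$B(a)=m(p)+af_t(\theta_t)-m(p+ag).$$

For $a>a'$, (10) gives $m(p-(a-a')g)\le m(p)-(a-a')f_t(\theta_t)$. Therefore

$$W_a(p+ag)-W_a(p+a'g)\ge B(a)-B(a').$$

Put $\rho(a)=\mathbb E[\operatorname{sgn}(a-\tilde u)]$. Exchanging the roles of $u_t$ and $\tilde u$ gives

$$\mathbb E[k_t(p+u_tg,u_t)]=\mathbb E\Big[\mathbf 1_{\{u_t>\tilde u\}}\big(W_{u_t}(p+u_tg)-W_{u_t}(p+\tilde ug)\big)\Big]\ge\mathbb E[B(u_t)\rho(u_t)].$$

Since $B$ is convex with $B(0)=0$, both $B(a)/a$ and $\rho(a)$ are nondecreasing on $(0,c]$. They are thus nonnegatively correlated under the probability measure $a\,\mathbb P(u_t\in da)$. As $\mathbb E[u_t\rho(u_t)]=\gamma$, this means $\mathbb E[B(u_t)\rho(u_t)]\ge\gamma\,\mathbb E[B(u_t)]$. Removing the conditioning,

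$$\gamma\,\mathbb E[B_t]\le\mathbb E[k_t(p_t,u_t)]. \tag{23}$$

Secondly, a slightly blurred $p_t$ reveals little about $u_t$. For the analysis only, let $Z=T^{-2}\sum_{s\le T}\zeta_sg_s$, with independent standard normal $\zeta_s$. Then $\mathbb E\max_{\theta\in X}|\langle Z,\theta\rangle|\le M/T$. Replacing $p_t$ by $p_t+Z$ in (23) therefore costs at most $2M/T$.

Let $I_t$ be the mutual information between $u_t$ and $p_t+Z$. The function $k_t$ has mean zero under the product of their laws, so Pinsker's inequality gives

$$\gamma\,\mathbb E[B_t]\le cM\sqrt{2I_t}+2M/T. \tag{24}$$

Let $\mathsf H$ denote differential entropy on the range of $G$. Given $u_t$, the vector $p_t+Z$ is a translate of $p_{t-1}+Z$. Hence $I_t=\mathsf H(p_t+Z)-\mathsf H(p_{t-1}+Z)$.

The vector $Z$ is Gaussian with covariance $T^{-4}G$, and $p_T+Z$ has covariance $(\operatorname{Var}u_1+T^{-4})G$. Since Gaussians maximize entropy for a given covariance,

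$$\sum_tI_t=\mathsf H(p_T+Z)-\mathsf H(Z)\le\frac r2\log(1+c^2T^4).$$

Summing (24) and applying the Cauchy–Schwarz inequality proves the theorem. ∎
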